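\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Dist}{\operatorname{Distr}}

\begin{document}

\title{A Short Proof of the Commitment Capacity Theorem\\
for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter, Nascimento and Imai showed that the commitment capacity of a
non-redundant discrete memoryless channel with finite alphabets is its
maximum equivocation, $\max H(X|Z)$. We give a short, self-contained proof.
The protocol is built from one additive hash function. Its values are the
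messages, and a greedy selection among them makes the protocol binding. The
errors are exponentially small, and the commit phase needs no noiseless
communication.

The converse consists of two couplings and one application of Fano's
inequality. It allows any finite amount of two-way noiseless communication.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Alice claims to know who will win tomorrow's race. She will not name the
horse today, since Bob might bet on it, and Bob will not be impressed if she
names it afterwards. What can she hand him today that tells him nothing, yet
leaves her only one answer to give tomorrow?

This is the task of \emph{commitment}, which goes back to Blum~\cite{Blum}.
Players of unlimited computing power cannot accomplish it by noiseless
conversation alone (see~\cite{DKS}), but they can if a noisy channel connects
them~\cite{CK,Crepeau}. Winter, Nascimento and Imai~\cite{WNI} determined the
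best possible rate: for a non-redundant discrete memoryless channel it is the
largest conditional entropy of the input given the output.

Their protocol uses a random wiretap code. The analysis truncates the output
distributions, applies a Chernoff bound at each output word, expurgates
codewords that lie close together, and needs a further lemma on conditionally
typical sets. Hayashi~\cite{Hlist} and Hayashi and Warsi~\cite{HW} give
other random coding constructions, derived from secure list decoding. A second
line of work rests on universal hashing~\cite{IMNW,CB}. In the version of Chou
and Bloch~\cite{CB}, which covers general non-redundant channels, Alice
answers a hash challenge from Bob, masks her message with a second hash, and
is checked by a typicality test. In related models the challenge is replaced
by a code with well separated words~\cite{KWW,WHT,CDBW}; these protocols are
the closest to ours. The hashing protocols thus use one device for binding and
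another for concealing, and one must account for the entropy which the first
takes away from the second.

For the converse, \cite{WNI} constructs a decoder from sets of conversations
that are likely to be accepted, and combines it with a continuity estimate
that assumes a linear bound on Alice's noiseless communication. Hayashi and
Warsi~\cite{HW} regard that construction as incomplete and supply another.
When the resource is a correlated source, Tyagi and Watanabe~\cite{TW} obtain
a strong converse by a reduction from secret key agreement.

The purpose of this note is to shorten both halves of the proof. In the direct
part we hash once, and then pack in the \emph{range} of the hash function
instead of its domain. If the function is additive, changing a few letters
shifts its value by an element of a small set that does not depend on the
word. It is therefore enough to use as messages hash values that never differ
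by an element of this set. No challenge, auxiliary code, second hash or
typical set is needed. In the converse we do not construct a decoder. Alice
draws a second opening from the conditional distribution of her first, and the
binding condition forces the two messages to agree with high probability.

Several ingredients are borrowed. The estimate in lemma~\ref{lem:hash} is
Hayashi's form of privacy amplification~\cite{Hpa}, for a standard universal
family~\cite{CW}. Encoding by conditioning on a hash value is familiar from
random binning~\cite{YAG}. The greedy choice is Gilbert's~\cite{Gilbert}, and
avoiding a small set of differences is also what makes Naor's commitment
binding~\cite{Naor}. Tests that sum letterwise scores appear
in~\cite{Hlist,HW}. Resampling is the usual attack on noiseless commitment,
and combining a coupling with Fano's inequality is a known route to continuity
of entropy~\cite{Zhang}. From~\cite{WNI} we keep the use of Hamming distance
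for binding, and the insight that channel input and conversation nearly
determine the message. Our contribution is the way these are put together.
None of these papers' results is assumed: we rely only on the textbook facts
stated in the appendix.

Section~\ref{sec:defs} states the theorem, and sections~\ref{sec:lower}
and~\ref{sec:upper} prove its two halves. Section~\ref{sec:examples} has two
examples and section~\ref{sec:discussion} some closing comments.

\section{Definitions and main result}
\label{sec:defs}

Logarithms are natural; another base rescales rates and entropies alike.
A channel $W$ assigns to each letter $x$ of a finite alphabet $\cX$ a
distribution $W_x$ on a finite alphabet $\cZ$, and acts independently at each
use. It is \emph{non-redundant} if no $W_x$ is a convex combination of the
$W_y$ with $y\neq x$.

We use the model of~\cite{WNI}. Alice holds a message $a$ from a finite set
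$\cA$. She and Bob have independent private random variables $M$ and $N$,
whose distributions do not depend on $a$.

\medskip\noindent
\emph{Commit phase.} Alice makes $n$ uses of $W$, with inputs $X^n$ and
outputs $Z^n$. These are interleaved with finitely many noiseless
transmissions of finite strings, in both directions. Whatever Alice sends is a
function of $a$, $M$ and what she has received so far. Whatever Bob sends is a
function of $N$ and what he has received so far. We write $T$ for the
transcript of all noiseless transmissions, and $B=(Z^n,N,T)$ for Bob's view.

\medskip\noindent
\emph{Reveal phase.} Alice presents an \emph{opening} $(a,\mu)$, with $\mu=M$
if she is honest. Bob accepts or rejects, as a function of $B$ and the
opening.

\medskip
The protocol is \emph{$\epsilon$-concealing} if it satisfies (A), and
\emph{$\delta$-binding} if it satisfies both (B1) and (B2):
\begin{itemize}
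\item[(A)] If Alice is honest, then for every strategy of Bob and all
  $a,a'\in\cA$,
  \[ \tfrac12\bigl\|\Dist_a(B)-\Dist_{a'}(B)\bigr\|_1\le\epsilon . \]
\item[(B1)] If both are honest, then for every $a$ Bob rejects with
  probability at most $\delta$.
\item[(B2)] Let Bob be honest, and let Alice follow any strategy and then
  compute two openings from her private randomness and $T$. The probability
  that they carry different messages and are both accepted is at most
  $\delta$.
\end{itemize}
In~\cite{WNI}, (B2) is stated for openings whose messages always differ. This
is equivalent: if $|\cA|\geq2$ and the messages coincide, Alice can replace
the second opening by one with another message.

A rate $R$ is \emph{achievable} if there are protocols for all $n$ with
$\frac1n\log|\cA|\to R$ and $\epsilon,\delta\to0$. The \emph{commitment
capacity} $C_{\rm com}(W)$ is the supremum of these rates. Put
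\[ C:=\max\bigl\{H(X|Z):\Dist(Z|X)=W\bigr\}. \]

\begin{thm}[Winter, Nascimento, Imai~\cite{WNI}]
\label{thm:main}
If $W$ is non-redundant, then $C_{\rm com}(W)=C$. Every rate $0<R<C$ is
achieved with exponentially small $\epsilon$ and $\delta$, and with no
noiseless communication in the commit phase.
\end{thm}

Rate $0$ is achieved with a single message, so the theorem follows from
propositions~\ref{prop:lower} and~\ref{prop:upper} below. We have dropped the
assumption of~\cite{WNI} that Alice sends $O(n)$ noiseless bits while
committing. Our protocol sends none, so the theorem is proved both with and
without that assumption.

\section{A scheme from one additive hash function}
\label{sec:lower}

Fix $(X,Z)$ with $\Dist(Z|X)=W$ and $H(X|Z)=C$, and fix $0<R<R'<C$. Put
$m=\lfloor e^{nR'}\rfloor$. Call $h:\cX^n\to\Zm$ \emph{additive} if
\[ h(x^n)=h_1(x_1)+\dots+h_n(x_n) \]
for some maps $h_i:\cX\to\Zm$. In the next two statements and their proofs,
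$(X^n,Z^n)$ consists of $n$ independent copies of $(X,Z)$, and $Q$ is the
distribution of $Z^n$.

\begin{lemma}
\label{lem:hash}
For every $n$ there is an additive $h$ with
\[ \sum_{a\in\Zm}\sum_{z^n}
   \Bigl|\Pr\{h(X^n)=a,\,Z^n=z^n\}-\frac{Q(z^n)}{m}\Bigr|\le\eta_n, \]
where $\eta_n>0$ tends to $0$ exponentially fast.
\end{lemma}

\begin{proof}
Let $p(x^n|z^n)=\prod_i p(x_i|z_i)$ be the conditional distribution of the
input given the output. The relative entropy of the first distribution in the
statement with respect to the second is
\[ \Delta(h)=\E\log\Bigl(m\sum_{x^n:\,h(x^n)=h(X^n)}p(x^n|Z^n)\Bigr). \]
Choose all values $h_i(x)$ independently and uniformly. Two distinct words
then collide with probability $1/m$: if they differ in position $i$, the term
$h_i(x_i)$ occurs in only one of the two sums. So for fixed $(X^n,Z^n)$ the
argument of the logarithm has mean at most $1+m\,p(X^n|Z^n)$. By Jensen's
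inequality, for $0<s\le1$,
\[ \E_h\Delta(h)\le\E\log\bigl(1+m\,p(X^n|Z^n)\bigr)\le\frac{\phi(s)^n}{s},
   \qquad \phi(s):=e^{sR'}\,\E\bigl[p(X|Z)^s\bigr]. \]
The second step uses $s\log(1+u)\le\log(1+u^s)\le u^s$ and independence.
Since $\phi(0)=1$ and $\phi'(0)=R'-H(X|Z)<0$, we can fix $s$ with $\phi(s)<1$.
Take an $h$ for which $\Delta(h)$ is at most its mean. Pinsker's inequality
gives the claim with $\eta_n=\sqrt{2\phi(s)^n/s}$.
\end{proof}

Any such $h$ yields a code. We write $\dH$ for the Hamming distance.

\begin{prop}
\label{prop:code}
There is $\sigma>0$ such that for all large $n$ there are distributions $P_a$
on $\cX^n$, indexed by a set $\cA$ of size $\lceil e^{nR}\rceil$, with the
following properties.
\begin{enumerate}
\item If $a\ne a'$, $P_a(x^n)>0$ and $P_{a'}(\tilde x^n)>0$, then
  $\dH(x^n,\tilde x^n)>\sigma n$.
\item The output distribution $Q_a$ produced by $P_a$ satisfies
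  $\|Q_a-Q\|_1\le4\eta_n$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $h$ from lemma~\ref{lem:hash}, with $n$ so large that $2\eta_n<1$. Call
$a\in\Zm$ \emph{good} if
\begin{equation}
\label{eq:good}
 \sum_{z^n}\bigl|m\Pr\{h(X^n)=a,\,Z^n=z^n\}-Q(z^n)\bigr|\le2\eta_n .
\end{equation}
By Markov's inequality at least $m/2$ residues are good. For good $a$,
eq.~\eqref{eq:good} shows that $w_a=m\Pr\{h(X^n)=a\}$ is within $2\eta_n$ of
$1$, and hence positive. Let $P_a$ be the distribution of $X^n$ given
$h(X^n)=a$. Property 2 holds because
\[ \|Q_a-Q\|_1\le|1-w_a|+\|w_aQ_a-Q\|_1\le4\eta_n . \]

Now fix $\sigma\in(0,\frac12]$ so small that
$\gamma:=H(\sigma,1-\sigma)+2\sigma\log|\cX|<R'-R$, and let
\[ \cD=\bigl\{h(x^n)-h(\tilde x^n):\dH(x^n,\tilde x^n)\le\sigma n\bigr\}. \]
Positions in which the two words agree cancel. An element of $\cD$ is thus
determined by $k=\lfloor\sigma n\rfloor$ positions and two letters at each of
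them, so $|\cD|\le\binom nk|\cX|^{2k}\le e^{n\gamma}$.

Let $\cA$ be a maximal set of good residues no two of which differ by an
element of $\cD$. This gives property 1. As $0\in\cD=-\cD$, maximality puts
every good residue in $\cA+\cD$. Hence $|\cA|\ge m/(2|\cD|)\ge e^{nR}$ for
large $n$, and we discard any surplus.
\end{proof}

Bob still needs a test, and this is the only place where non-redundancy is
used. A hyperplane strictly separates $W_x$ from the convex hull of the other
output distributions. After scaling and adding a constant, it gives a function
$g_x:\cZ\to\mathbb R$ with
\[ \sum_z W_x(z)g_x(z)=0,\qquad
   \sum_z W_y(z)g_x(z)\ge1\quad\text{for all }y\ne x. \]
Put $b=\max_{x,z}|g_x(z)|$, and define the \emph{score}
$G(x^n,z^n)=\sum_i g_{x_i}(z_i)$. If the word actually sent is $y^n$, then
$G(x^n,Z^n)$ is a sum of $n$ independent terms in $[-b,b]$. Its mean is at
least $\dH(x^n,y^n)$, and is $0$ when $x^n=y^n$.

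\begin{quote}
\emph{Commit phase:} Alice, holding $a\in\cA$, draws $x^n$ from $P_a$ and
sends it through the channel.

\emph{Reveal phase:} She announces $a$ and $x^n$. Bob accepts if and only if
$a\in\cA$, $P_a(x^n)>0$ and $G(x^n,Z^n)\le\sigma n/4$.
\end{quote}
(In the notation of section~\ref{sec:defs}, $M$ lists one sample from each
$P_a$, and Bob reads only the entry for the announced message.)

\begin{prop}
\label{prop:lower}
Let $W$ be non-redundant. For large $n$ this protocol, whose rate tends to
$R$, is $\epsilon$-concealing and $\delta$-binding with
\[ \epsilon=4\eta_n,\qquad \delta=\exp\bigl(-n\sigma^2/(32b^2)\bigr). \]
\end{prop}

\begin{proof}
Bob receives only $Z^n$ and cannot influence it, so (A) follows from
property 2. By Hoeffding's inequality, a score deviates from its mean by
$\sigma n/4$ or more in a given direction with probability at most $\delta$.
The honest score has mean $0$, which proves (B1).

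For (B2), fix Alice's randomness. As Bob sends nothing, this fixes her input
$y^n$ and both openings. Suppose that their messages differ and that both pass
the first two checks. By property 1 and the triangle inequality, one of the
two announced words is at distance more than $\sigma n/2$ from $y^n$. Its
score has mean above $\sigma n/2$, so it is accepted with probability at most
$\delta$.
\end{proof}

\section{Upper bounding the rate by two couplings}
\label{sec:upper}

\begin{prop}
\label{prop:upper}
Every $\epsilon$-concealing and $\delta$-binding protocol with $n$ uses of $W$
satisfies
\[ (1-\epsilon-3\delta)\log|\cA|\le nC+\log2 . \]
In particular, no rate above $C$ is achievable.
\end{prop}

We make two near copies of the message. Binding gives a copy $A'$ that can be
generated from $(X^n,T)$, and concealing gives a copy $A''$ that is
independent of $(Z^n,T)$.

\begin{proof}
Run the commit phase honestly, with a uniformly distributed message $A$.
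Represent the channel noise by a table $\Omega$ of independent entries
$\Omega_{i,x}\sim W_x$, with $Z_i=\Omega_{i,X_i}$. The variables $A$, $M$, $N$
and $\Omega$ are independent.

\smallskip
\emph{The first copy.} The event $\{X^n=x^n,\,T=t\}$ occurs exactly when both
of the following hold, as one sees by following the protocol step by step:
\begin{itemize}
\item Alice, given Bob's part of $t$, would send $x^n$ and her part of $t$;
\item Bob, given Alice's part of $t$ and the outputs $\Omega_{i,x_i}$, would
  send his part of $t$.
\end{itemize}
The first condition involves only $(A,M)$ and the second only $(N,\Omega)$, so
these two pairs stay independent given the event. On the event, $B$ is a
function of $(N,\Omega)$. Hence $(A,M)$ and $B$ are conditionally independent
given $(X^n,T)$.

Alice knows $(X^n,T)$. Let her use fresh randomness to draw $(A',M')$ from the
conditional distribution of $(A,M)$ given $(X^n,T)$. By the conditional
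independence, $(A',M',B)$ has the same distribution as $(A,M,B)$. So by (B1)
each of the openings $(A,M)$ and $(A',M')$ is rejected with probability at
most $\delta$. By (B2), the probability that both are accepted while $A'\ne A$
is at most $\delta$. Therefore
\begin{equation}
\label{eq:first}
 \Pr\{A'\ne A\}\le3\delta .
\end{equation}

\emph{The second copy.} By (A), the distribution of $(Z^n,T)$ given any one
message is within total variation distance $\epsilon$ of its average over all
messages. Thus the joint distribution of $A$ and $(Z^n,T)$ is within
$\epsilon$ of the product of its marginals. Equivalently, the distribution of
$A$ given $(Z^n,T)$ is on average within $\epsilon$ of uniform. For each value
of $(Z^n,T)$, couple it maximally with the uniform distribution, again using
fresh randomness. This gives a uniform $A''$, independent of $(Z^n,T)$, with
\begin{equation}
\label{eq:second}
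 \Pr\{A''\ne A\}\le\epsilon .
\end{equation}

\emph{Comparison.} By eqs.~\eqref{eq:first} and~\eqref{eq:second}, $A'$ is a
guess of $A''$, made from $(X^n,T)$ and independent randomness, that fails
with probability at most $\epsilon+3\delta$. The chain rule and Fano's
inequality give
\begin{align*}
 \log|\cA|=H(A''|Z^nT)
  &\le H(X^n|Z^n)+H(A''|X^nT)\\
  &\le \sum_{i=1}^nH(X_i|Z_i)+\log2+(\epsilon+3\delta)\log|\cA| .
\end{align*}
Finally, $X_i$ is independent of row $i$ of $\Omega$. Hence
$\Dist(Z_i|X_i)=W$ and $H(X_i|Z_i)\le C$.
\end{proof}

This completes the proof of theorem~\ref{thm:main}.

\section{Examples}
\label{sec:examples}

We spell out the test for two channels considered in~\cite{WNI}.

\medskip\noindent
{\bf 1. The binary symmetric channel.} For crossover probability
$0<q<\frac12$ the uniform input is optimal, and $C=H(q,1-q)$. Up to a
constant, $h$ has the form $\sum_i c_ix_i$, so Alice sends a uniformly random
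binary solution of one congruence modulo $m$. We may take
$g_x(z)=(\mathbf 1\{z\ne x\}-q)/(1-2q)$. The score test then reads
$\dH(x^n,z^n)\le qn+(1-2q)\sigma n/4$.

\medskip\noindent
{\bf 2. A channel with linearly dependent rows.} Let $\cX=\cZ=\mathbb Z_4$,
and let $W_x$ be uniform on $\{x,x+1\}$, so that $C=\log2$. Since
$W_0+W_2=W_1+W_3$, the output distribution does not determine the input
distribution. The test does not need it to. The function
$g_x(z)=2\cdot\mathbf 1\{z\notin\{x,x+1\}\}$ has mean $0$ under $W_x$, and
mean $1$ or $2$ under each other row.

\section{Discussion}
\label{sec:discussion}

The only random construction in the direct part is that of $h$, and it has to
satisfy a single inequality. Separation of the codewords asks nothing of $h$
beyond additivity. In particular, the words with a given hash value need not
be far apart, because two openings of the same message do no harm. This is why
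the minimum distance code or hash challenge of earlier protocols can be left
out.

As in~\cite{WNI}, the converse uses only players who are honest throughout the
commit phase. Its error term is linear in $\delta$, where the original has
$\delta^{1/3}$, and the length of the conversation does not enter.

Like the original, our argument proves existence only: it gives no efficient
way to find $\cA$ or to sample from $P_a$. We have not treated the extension
to classical--quantum channels, for which see~\cite{HW}.

\appendix
\section{Standard facts}

Besides the inequalities of Jensen and Markov and the basic rules for entropy,
we used the following. For the first three see~\cite{CT}.

\begin{itemize}
\item \emph{Pinsker's inequality.} For distributions $P,P'$ on a finite set,
  $\|P-P'\|_1^2\le2\sum_uP(u)\log\bigl(P(u)/P'(u)\bigr)$.
\item \emph{Fano's inequality.} Let $A$ take values in a finite set $\cA$, and
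  let $\hat A$ be a function of $Y$ and of randomness independent of $(A,Y)$.
  Then $H(A|Y)\le\log2+\Pr\{\hat A\ne A\}\log|\cA|$.
\item \emph{Binomial coefficients.} If $k\le\sigma n$ and
  $0<\sigma\le\frac12$, then $\binom nk\le e^{nH(\sigma,1-\sigma)}$, where
  $H(\sigma,1-\sigma)$ is the binary entropy.
\item \emph{Hoeffding's inequality}~\cite{Hoeffding}. If $S$ is a sum of $n$
  independent variables in $[-b,b]$ and $t>0$, then $\Pr\{S-\E S\ge t\}$ and
  $\Pr\{S-\E S\le-t\}$ are each at most $\exp(-t^2/(2nb^2))$.
\item \emph{Maximal coupling.} Any distributions $P,P'$ on a finite set are
  the marginals of a pair $(U,U')$ with $\Pr\{U\ne U'\}=\frac12\|P-P'\|_1$.
\item \emph{Separation.} If $v\in\mathbb R^d$ lies outside a non-empty compact
  convex set $K$, some linear functional $f$ satisfies
  $f(v)<\min_{u\in K}f(u)$.
\end{itemize}

\end{document}
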